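# Greedy with Vetoes: Size-Constrained Weighted Set Cover with Few Patterns and Few Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Size-constrained weighted set cover asks for at most $k$ sets of minimum total cost that cover a given fraction of $n$ elements. When the sets are patterns over $d$ attributes, any approximation that respects both constraints is known to be NP-hard. We ask what is achievable if the running time may be exponential in $k$ and $d$, but not in $n$. We give an algorithm that respects both constraints, is within a factor $k$ of the optimal cost, and takes $2^{O(dk)}n\log n$ time. Unless FPT = W[1], no fixed-parameter algorithm achieves a computable factor $o(k)$, even for two attributes. With $k+1$ patterns, the factor drops to $1+\epsilon$, in time $f(k,d,\epsilon)\,n^{O(1/\epsilon)}$. Our main tool is a structure theorem. If the sets fall into $w$ classes of pairwise disjoint sets, then the greedy maximum coverage heuristic reaches an optimum after at most $(w-1)(k-1)$ well-chosen vetoes, and this bound is tight. As a by-product, partial vertex cover in bipartite graphs can be solved in time $4^k$ times a polynomial, improving on $k^{O(k)}$.**

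## I. INTRODUCTION

Golab, Korn, Li, Saha and Srivastava [3] introduced *size-constrained weighted set cover*, which combines a limit on the number of sets, a coverage requirement and a cost objective. Their main application is to summarize a table by *patterns*, that is, conjunctions of attribute values. Following them, we call an algorithm a *true approximation* if it meets the size and coverage constraints exactly and approximates only the cost. This paper determines how good a true approximation can be when the table is large but the summary and the schema are small.

### A. Motivation

Consider Table I. Let the cost of a pattern be the largest measure among the records it matches, and suppose that two patterns must cover six of the seven records.

TABLE I: A table on which one greedy step goes wrong

| Type | Location | Measure | Copies |
|---|---|---|---|
| A | East | 1 | 2 |
| A | West | 1 | 1 |
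| B | East | 1 | 2 |
| B | North | 1 | 1 |
| C | South | 100 | 1 |

The patterns (A, ALL) and (B, ALL) do this at cost 2. The CWSC heuristic of [3] starts with (ALL, East), which covers four records. It can then finish only with (ALL, ALL), for a total of 101. Had its first choice been vetoed, it would have found the optimum.

In polynomial time such failures are unavoidable: no true approximation exists for three attributes unless P = NP [3, Theorem 1]. In that proof, however, $k$ grows with the table. The experiments of [3] have about 700,000 records, five attributes and typically $k=10$, and optimal solutions were computed only for small samples. This suggests the following question.

*Can the exponential part of the running time be confined to the numbers of patterns and attributes, and if so, how close to the optimal cost can one get?*

### B. Contributions and Organization

Our first contribution shows that the repair in the example is general. Suppose that a collection splits into $w$ classes of pairwise disjoint sets; for patterns, $w=2^d$. Then greedy reaches a maximum-coverage choice of $k$ sets within $w(k-1)+1$ proposals, provided that the right ones are vetoed (Theorem 3). The bound is attained for all $w$ and $k$. Trying all veto sequences solves maximum coverage exactly with at most $(ew)^{k-1}$ greedy runs. This improves the best bounds we know of for partial vertex cover in bipartite, $w$-colorable and degenerate graphs (Corollary 2).

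Our second contribution answers the question. Table II lists the results. Every row meets the coverage requirement exactly, and $c$ is any integer with $1\le c\le k$.

TABLE II: Results for patterned sets

| Patterns | Cost / OPT | Time | Result |
|---|---|---|---|
| $k$ | $k/c$ | $2^{O(dk)}\,n^c\log n$ | Theorem 5 |
| $k$ | $o(k)$ | not $f(k)\,n^{O(1)}$, even for $d=2$ | Theorem 1(a) |
| $k$ | any finite factor | not $f(k)\,2^{O(d)}n^{O(1)}$ | Theorem 2 |
| $k+1$ | $1+1/c+\epsilon$ | $(2^dk/\epsilon)^{O(k)}\,n^c\log n$ | Theorem 6 |
| $k+1$ | $1+\epsilon$ | not $f(k,\epsilon)\,n^{O(1)}$, even for $d=2$ | Theorem 1(b) |

The algorithms are deterministic and accept arbitrary non-negative costs. The lower bounds assume FPT $\ne$ W[1] and hold for the maximum-measure cost used above. Under that assumption, the best fixed-parameter ratio is linear in $k$, and one extra pattern brings it arbitrarily close to one.

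### C. Roadmap

Section II fixes notation and Section III reviews earlier work. The lower bounds are in Section IV and the algorithms are in Section V. Section VI lists open problems.

## II. PROBLEM STATEMENT

A table has $n$ records over $d\ge1$ pattern attributes. Different records may have the same values. A *pattern* $p$ has a constant or the wildcard ALL in each attribute, and $Ben(p)$ is the set of records that agree with all of its constants. For a collection $S$ of patterns, $MBen(p,S)$ is the part of $Ben(p)$ that $S$ does not cover.

We consider only patterns that match some record. Each record matches $2^d$ patterns, so there are at most $2^dn$ of them. They can be listed with their benefit sets in $O(d2^dn\log n)$ time by sorting. We assume that this has been done, and we count arithmetic operations at unit cost.

Each pattern has a given cost $Cost(p)\ge0$, and $Cost(S)=\sum_{p\in S}Cost(p)$. Under the *max cost*, each record has a numeric measure and $Cost(p)$ is the largest measure in $Ben(p)$.

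*Definition 1 ([3]):* Given $k\ge1$ and $\hat s\in(0,1]$, let $R=\lceil \hat sn\rceil$. A collection is *feasible* if it has at most $k$ patterns and covers at least $R$ records. OPT is the least cost of a feasible collection.

The all-wildcards pattern is feasible on its own. A *true $\rho$-approximation* returns a feasible collection of cost at most $\rho\cdot$OPT. Throughout, $f$ denotes an arbitrary computable function. The assumption FPT $\neq$ W[1] says that a $\kappa$-clique in an $N$-vertex graph cannot be detected in time $f(\kappa)N^{O(1)}$.

## III. RELATED WORK

Neither algorithm of [3] is a true approximation. CMC relaxes both size and coverage, and CWSC has no cost guarantee. Our reductions borrow from [3] the use of expensive records to rule out unwanted patterns.

Partial vertex cover asks for $k$ vertices that touch the most edges. It is W[1]-hard in general graphs [4], so a bound on the number of sets containing each element does not suffice for an exact algorithm. The closest work to our Theorem 3 is the *implicit branching* of Amini, Fomin and Saurabh [1]. They observe that either there are $k$ independent vertices of high degree, or there are few high-degree vertices to branch on. This gives $k^{O(k)}$ times a polynomial for bipartite graphs, among other classes. For patterns, the same idea would give a slower form of Theorem 4(a), with about $(2^dk)^k$ branches. We also exploit disjointness, but we bound the rejected candidates over the whole run instead of step by step.

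Panolan and Yaghoubizade [11] use random separation to obtain time $2^{\delta k+k}(\delta k)^{O(\log(\delta k))}$ times a polynomial for $\delta$-degenerate graphs. This does not cover bipartite graphs, whose degeneracy is unbounded. Weighted bipartite variants are W[1]-hard to solve exactly [10]. Our Theorem 1 gives a tight approximation barrier, using the gap construction of Lin [8].

Jain et al. [6] showed that, in biclique-free set systems, a fixed-parameter algorithm can match the coverage of any $k$ sets by using $k+1$. Kundu et al. [7] extended this to bounded semi-ladder index and weighted elements. These guarantees do not involve set costs. Theorem 6 combines their extra-set idea with cost levels and with the known device of keeping only the largest sets [9], [12]. We include it to show that the barrier of Theorem 1(a) lies exactly at $k$ patterns.

Finally, searching among runs that rarely disobey a heuristic is known as limited discrepancy search [5]. The choice of starting round in the proof of Theorem 3 is the one used in the cycle lemma [2].

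## IV. COMPLEXITY ANALYSIS

In both reductions, each occurrence of $\bullet$ stands for a *fresh* value that appears nowhere else in the table. The first reduction uses the following result.

*Lemma 1 (Lin [8]):* Let $G$ be a graph on $N$ vertices, let $\kappa\equiv5\pmod 6$, and suppose that $N$ exceeds a certain computable function of $\kappa$. Put $h=\binom\kappa2$ and $\ell=(\kappa+1)!$. In polynomial time one can construct a bipartite graph with sides $A$ and $B$ such that:

1. if $G$ has a $\kappa$-clique, then some $h$ vertices of $A$ have at least $N^{6/(\kappa+1)}$ common neighbors;
2. otherwise, any $h$ vertices of $A$ have at most $\ell$ common neighbors.

*Theorem 1:* Assume FPT $\ne$ W[1], and consider tables with two attributes and the max cost.

(a) For no computable $\rho(k)=o(k)$ is there a true $\rho(k)$-approximation with running time $f(k)n^{O(1)}$.

(b) No algorithm with running time $f(k,\epsilon)n^{O(1)}$ returns, for every given $\epsilon>0$, at most $k+1$ patterns that cover $R$ records and cost at most $(1+\epsilon)$OPT.

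*Proof:* Let $(G,\kappa)$ be an instance of CLIQUE. By adding at most five universal vertices and increasing $\kappa$ accordingly, we may assume that $\kappa\equiv5\pmod6$. Compute an integer $k>h+\ell$ with $h\rho(k)<k-\ell$; part (b) needs only the first inequality. This $k$ depends only on $\kappa$. Add isolated vertices until Lemma 1 applies and $N^{6/(\kappa+1)}\ge k$, and construct the bipartite graph.

Let $\mu=k+1$, $D=\mu(|A|+|B|+2)$ and $R=kD+h$. The table contains:

- $\mu$ copies of $(a,b)$, with measure 0, for each *non-adjacent* pair $a\in A$, $b\in B$;
- for each $a\in A$, enough records $(a,\bullet)$ with measure 1 to make $a$ occur $D+1$ times;
- for each $b\in B$, enough records $(\bullet,b)$ with measure 0 to make $b$ occur $D$ times;
- $R$ records $(\bullet,\bullet)$ with measure $k$.

Set $\hat s=R/n$. A *row* $(a,\text{ALL})$ covers $D+1$ records and costs 1. A *column* $(\text{ALL},b)$ covers $D$ records and costs 0. The all-wildcards pattern costs $k$. Every other pattern covers at most $\mu$ records.

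Consider at most $k$ patterns, none of them all-wildcards. If fewer than $k$ are rows or columns, they cover at most $(k-1)(D+1)+\mu<kD$ records. Otherwise there are $h'$ rows and $k-h'$ columns. These cover exactly $kD+h'-\mu z$ records, where $z$ counts the non-adjacent row-column pairs. Since $\mu>k$, the collection is feasible if and only if $z=0$ and $h'\ge h$. Its cost is $h'$.

If $G$ has a $\kappa$-clique, we can choose $h$ rows and $k-h$ of their common neighbors, so OPT $\le h$. If it has none, feasibility forces $k-h'\le\ell$, so OPT $\ge k-\ell>h\rho(k)$. A true $\rho(k)$-approximation separates the two cases, which proves (a).

For (b), give the records $(\bullet,\bullet)$ measure $2k(k+1)$ and add $2k$ to all other measures. Any collection that has more than $k$ patterns, or contains the all-wildcards pattern, now costs at least $2k^2+2k$. If there is a clique, then OPT $\le2k^2+h$. If there is none, every collection covering $R$ records costs at least $2k^2+k-\ell\ge2k^2+h+1$. Taking $\epsilon=1/(4k^2)$ separates the two cases. ■

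Our running times have the product $dk$ in the exponent. The next result shows that the two parameters cannot be decoupled.

*Theorem 2:* Assume FPT $\ne$ W[1]. Under the max cost, no algorithm decides whether OPT $=0$ in time $f(k)2^{O(d)}n^{O(1)}$, where the hidden constants do not depend on $k$. Hence no true approximation has such a running time.

*Proof:* Let $G$ be a graph with $N$ vertices and at least one edge, and let $\kappa\ge2$. Name the vertices by strings of $L=\lceil\log_2N\rceil$ bits, and write $v[t]$ for bit $t$ of $v$.

The table has two *identifier* attributes and $6L$ *slot* attributes $(t,\beta)_g$, where $1\le t\le L$, $\beta\in\{0,1\}$ and $g\in\{0,1,2\}$. Let $\lambda_g(v)=\{(t,v[t])_g:1\le t\le L\}$. We define $k=\kappa+\binom\kappa2$ *blocks*.

- Each $i\in\{1,\dots,\kappa\}$ is a block. It owns the first identifier and the slots with $g=0$. Its *legal sets* are the sets $\lambda_0(v)$.
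- Each pair $(i,j)$ with $i<j$ is a block. It owns the second identifier and the slots with $g\in\{1,2\}$. Its legal sets are the sets $\lambda_1(u)\cup\lambda_2(v)$ with $u$ adjacent to $v$.

Write $\langle x,y,Z\rangle$ for the record with identifiers $x$ and $y$, ones in the slots of $Z$, and zeros in the other slots. For a block $b$, write $r(b,Z)$ for the record of this form that has $b$ in the identifier owned by $b$ and $\bullet$ in the other.

The records of measure 0 are the *anchors* $r(b,\emptyset)$ and, for all $i<j$, $t$ and $\beta$, the *checks*
$$\langle i,(i,j),\{(t,\beta)_0,(t,1-\beta)_1\}\rangle\quad\text{and}\quad\langle j,(i,j),\{(t,\beta)_0,(t,1-\beta)_2\}\rangle .$$
The records of measure 1 are $\langle\bullet,\bullet,\emptyset\rangle$ and all $r(b,Z)$ such that $Z$ consists of slots owned by $b$ and is contained in no legal set of $b$. Let $R$ be the number of records of measure 0. We have $n=O(kN^4)$ and $2^d=N^{O(1)}$, so it suffices to show that OPT $=0$ exactly when $G$ has a $\kappa$-clique.

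A clique $v_1,\dots,v_\kappa$ selects the legal sets $\lambda_0(v_i)$ and $\lambda_1(v_i)\cup\lambda_2(v_j)$. Let $p_b$ have $b$ in its own identifier, zeros in its own slots outside the selected set, and ALL elsewhere. Then $p_b$ matches its anchor and no record of measure 1. The first check above is matched by $p_i$ if $v_i[t]=\beta$, and by $p_{(i,j)}$ otherwise. The second check is symmetric. Thus OPT $=0$.

Conversely, a feasible collection of cost zero covers every record of measure 0. Consider one of its patterns that matches an anchor. This pattern has a constant in some identifier, since otherwise it would match $\langle\bullet,\bullet,\emptyset\rangle$. It therefore matches no other anchor, and the collection has exactly one pattern $p_b$ per block.

If $p_b$ contains a fresh value, it matches only its anchor, and we put $W_b=\emptyset$. Otherwise its identifiers are $b$ and ALL, and we let $W_b$ be the set of its own slots in which it has ALL. In both cases $W_b$ lies in a legal set, for otherwise $p_b$ would match the measure-1 record $r(b,W_b)$. Fix such a legal set for every block. This assigns a vertex $v_i$ to each block $i$ and an edge to each pair block.

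Let $(u,v)$ be the edge assigned to $(i,j)$. The first check with $\beta=u[t]$ can be matched only by $p_i$ or $p_{(i,j)}$. The latter fails, because $(t,1-\beta)_1\notin W_{(i,j)}$. So $(t,\beta)_0\in W_i$, which means that $v_i[t]=u[t]$. This holds for all $t$, so $v_i=u$. Likewise $v_j=v$. Hence $v_1,\dots,v_\kappa$ form a clique. ■

## V. ALGORITHMS

Section V-A proves the structure theorem for arbitrary set systems. Section V-B applies it to patterns, and Section V-C treats the case of $k+1$ patterns.

### A. Greedy with Vetoes (GWV)

*1) Algorithm Description:* Let $\mathcal C$ be a finite ordered collection of sets whose elements have non-negative weights. Each set $p$ has a real *price* $\pi(p)$; zero prices give maximum coverage. Define
$$val(S)=\text{weight}\Big(\bigcup S\Big)-\sum_{p\in S}\pi(p),\qquad \Delta(p,S)=\text{weight}\Big(p\setminus\bigcup S\Big)-\pi(p).$$
For $p\notin S$, the increment $\Delta(p,S)$ equals $val(S\cup\{p\})-val(S)$. It cannot increase as $S$ grows.

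A *run* starts with $S=\emptyset$. At each step it *proposes* the set with the largest increment among those not yet proposed, breaking ties in favor of the earlier set. The proposal is either accepted into $S$ or vetoed. The run *guided by* a subcollection $O$ accepts exactly the members of $O$ and stops when $S=O$.

We call $\mathcal C$ *$w$-partite* if it is a union of $w$ classes, each consisting of pairwise disjoint sets. GWV (Figure 1) tries every way of accepting $k-1$ of the first $w(k-1)$ proposals and then adds the best last set. It needs the number $w$, but not the classes.

```
Greedy with Vetoes(C, k, w):
01 for each I ⊆ {1, ..., w(k−1)} with |I| = k−1
02   S = ∅; U = C; t = 0;
03   while |S| < k−1 and U ≠ ∅
04     q = first set in U that maximizes Δ(q, S);
05     U = U \ {q}; t = t + 1;
06     if t ∈ I then S = S ∪ {q};    // otherwise q is vetoed
07   if |S| = k−1
08     q = a set in C \ S that maximizes Δ(q, S);
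09     record S ∪ {q};
10 return a recorded collection of largest value;
```

Fig. 1: GWV Algorithm

For example, take the patterns of cost 1 in Table I, with zero prices and $k=2$. The choice $I=\{1\}$ accepts (ALL, East) and ends with five records covered. The choice $I=\{2\}$ vetoes it and covers six.

*2) Analysis:* The idea is that a long run proposes many disjoint sets, and that some of them can replace a final segment of the solution without loss.

*Theorem 3:* Let $1\le k\le|\mathcal C|$. Among the subcollections of size $k$ with maximum value, there is one, $O$, with the following property. In the run guided by $O$, the sets proposed before the last proposal do not include $k$ pairwise disjoint sets.

In particular, if $\mathcal C$ is $w$-partite, this run makes at most $w(k-1)+1$ proposals, of which at most $(w-1)(k-1)$ are vetoed. These bounds are attained for all $w,k\ge1$.

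*Proof:* Lower the price of the $i$-th set by $\eta2^{-i}$. Take $\eta>0$ small enough to preserve all strict inequalities between values and between increments. This leaves every run unchanged, since it breaks ties in favor of earlier sets. It also gives distinct subcollections distinct values. We work with the new prices and let $O$ be the unique best subcollection of size $k$. It is optimal for the original prices as well.

Let $o_1,\dots,o_k$ be the members of $O$ in order of acceptance, and let $S_t=\{o_1,\dots,o_t\}$. *Round $t$* consists of the proposals made while $S=S_{t-1}$, and it ends with $o_t$.

Suppose that $\mathcal D$ is a family of $k$ pairwise disjoint sets, all proposed before $o_k$. Let $E(t)$ be the number of members of $\mathcal D$ proposed in rounds $1,\dots,t$. The function $E(t)-t$ is zero at $t=0$ and at $t=k$. Its minimum over $\{0,\dots,k\}$ is therefore attained at some $i<k$, and
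$$E(i+j)-E(i)\ge j\qquad\text{for }1\le j\le k-i .$$

For these $j$, let $q_j$ be the $j$-th member of $\mathcal D$ proposed after round $i$. By the inequality, $q_j$ exists and is proposed in a round $t_j$ with $i<t_j\le i+j$. We have
$$\Delta(q_j,S_i)\ \ge\ \Delta(q_j,S_{t_j-1})\ \ge\ \Delta(o_{i+j},S_{t_j-1})\ \ge\ \Delta(o_{i+j},S_{i+j-1}).$$
The outer inequalities hold because $S_i\subseteq S_{t_j-1}\subseteq S_{i+j-1}$. The middle one holds because $o_{i+j}$ was still available when $q_j$ was chosen as the best proposal.

Now let $O'=S_i\cup\{q_1,\dots,q_{k-i}\}$, which has $k$ members. The sets $q_j$ are pairwise disjoint, so their increments add up:
$$val(O')=val(S_i)+\sum_{j=1}^{k-i}\Delta(q_j,S_i)\ \ge\ val(S_i)+\sum_{j=1}^{k-i}\Delta(o_{i+j},S_{i+j-1})=val(O).$$
But $o_k\notin O'$, which contradicts the uniqueness of $O$.

If $\mathcal C$ is $w$-partite, it follows that each class supplies at most $k-1$ proposals before the last. Exactly $k$ proposals are accepted, which gives both bounds.

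For tightness, use unit weights and zero prices. The elements are the tuples $(x_1,\dots,x_w)$ with $1\le x_1\le k$ and $0\le x_g\le2k-2$ for $g\ge2$. Class 1 consists of the $k$ sets $\{x_1=a\}$. Class $g\ge2$ consists of the sets $\{x_g\in\{2a-1,2a\}\}$ for $1\le a\le k-1$. Class 1 covers everything, and $(a,0,\dots,0)$ lies only in the set $\{x_1=a\}$, so class 1 is the unique optimum. Each of the other $(w-1)(k-1)$ sets contains a fraction $2/(2k-1)>1/k$ of the elements. All of them are therefore proposed and vetoed in the first round. ■

*Corollary 1:* Let $\mathcal C$ be $w$-partite, let $1\le k\le|\mathcal C|$, and put $\|\mathcal C\|=\sum_{p\in\mathcal C}(1+|p|)$. GWV returns a subcollection of size $k$ with maximum value in time
$$O\left(\binom{w(k-1)}{k-1}\,wk\,\|\mathcal C\|\right)=O\big((ew)^{k-1}wk\,\|\mathcal C\|\big).$$

*Proof:* By Theorem 3, the positions of $o_1,\dots,o_{k-1}$ in the guided run form one of the sets $I$. For this $I$, lines 3-6 produce $S_{k-1}$, and line 8 adds a set at least as good as $o_k$. Each iteration makes at most $wk$ selections, and each selection takes $O(\|\mathcal C\|)$ time. ■

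*Corollary 2:* In a $w$-colorable graph $(V,E)$ with non-negative edge weights, $k$ vertices touching the maximum total edge weight can be found in time $O((ew)^kk(|V|+|E|))$. For bipartite graphs the time is $O(4^kk(|V|+|E|))$. For $\delta$-degenerate graphs one may take $w=\delta+1$.

*Proof:* Represent each vertex by its set of incident edges. Vertices of the same color give disjoint sets, so Corollary 1 applies. For $w=2$, use $\binom{2k-2}{k-1}\le4^k$. ■

For degenerate graphs, the base is thus linear in $\delta$, whereas the bound stated in [11] has base $2^{\delta+1}$.

### B. Exact Algorithms and True Approximations for Patterned Sets

Two distinct patterns with wildcards in the same positions match no common record. Every collection of patterns is therefore $2^d$-partite, and its size $\|\mathcal C\|$ is $O(2^dn)$.

*Theorem 4:* Each of the following can be computed exactly in time $O(ke^k2^{d(k+1)}n)$.

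(a) Given $\tau$, at most $k$ patterns, each of cost at most $\tau$, that cover as many records as possible.

(b) Given $\lambda\ge0$, at most $k$ patterns that minimize their total cost plus $\lambda$ times the number of uncovered records.

*Proof:* For (a), keep the patterns of cost at most $\tau$, and use unit weights and zero prices. For (b), give each record weight $\lambda$ and use the costs as prices. In both cases, apply Corollary 1 for each possible size up to $k$, and also consider the empty collection. The running times are dominated by a geometric series. ■

Part (a) solves the threshold problem of [3, Lemma 1] whenever its optimum is at most $k$. Part (b) shows that size, cost and coverage can be optimized together exactly if coverage is charged as a penalty. By Theorem 1, a hard coverage requirement makes the problem much harder. The next result matches that lower bound.

*Theorem 5:* For every integer $1\le c\le k$, there is a true $(k/c)$-approximation with running time $2^{O(dk)}n^c\log n$.

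*Proof:* Try every collection $G$ of at most $c-1$ patterns. If $G$ is feasible, record it. Otherwise find the least pattern cost $\tau$ such that at most $k-|G|$ patterns of cost at most $\tau$ complete $G$ to a feasible collection, and record this completion. Such a $\tau$ exists because of the all-wildcards pattern. We find it by binary search, using the algorithm of Theorem 4(a) with weight zero on the records covered by $G$. Return the cheapest recorded collection. There are $O((2^dn)^{c-1})$ choices of $G$ and $O(d+\log n)$ search steps for each, which gives the running time.

Fix an optimal collection. If it has fewer than $c$ patterns, it is recorded. Otherwise let its costs be $x_1\ge x_2\ge\cdots$, and let $G$ consist of its $c-1$ most expensive patterns. Then $\tau\le x_c$, so the recorded cost is at most
$$\sum_{i=1}^{c}x_i+(k-c)x_c\ \le\ \frac kc\sum_{i=1}^cx_i\ \le\ \frac kc\,\text{OPT}.\qquad■$$

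Thus, for every fixed $\epsilon>0$, the ratio $\max(1,\epsilon k)$ is achievable in fixed-parameter time. By Theorem 1(a), no computable ratio $o(k)$ is, unless FPT = W[1].

### C. One Extra Pattern

The instances of Theorem 1 are hard because small overlaps decide feasibility. One extra pattern is enough to make up for such overlaps.

*Theorem 6:* For every integer $1\le c\le k$ and every $\epsilon\in(0,1]$, one can find at most $k+1$ patterns that cover at least $R$ records and cost at most $(1+1/c+\epsilon)$OPT. The running time is $(2^dk/\epsilon)^{O(k)}n^c\log n$.

*Proof:* Theorem 5 with $c=1$ gives a feasible collection whose cost $B$ satisfies OPT $\le B\le k\cdot$OPT. If $B=0$, return it. Otherwise discard the patterns of cost above $B$. Put $\theta=\epsilon B/(k(k+1))$, and place each pattern $p$ in level $\lfloor Cost(p)/\theta\rfloor$. There are $O(k^2/\epsilon)$ levels.

Let $M=2^dk^2$. For a collection $S$, let $Top(S)$ contain, from each level, the $M$ patterns with the largest $|MBen(p,S)|$, or the whole level if it is smaller. To *visit* $S$, do the following:

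1. Test $S\cup Q$ for every $Q\subseteq Top(S)$ with $|Q|\le k+1-|S|$.
2. If $|S|<k$, visit $S\cup\{p\}$ for every $p\in Top(S)\setminus S$.

Start a visit from every collection of at most $c-1$ patterns, and return the cheapest tested collection that covers at least $R$ records. Since $|Top(S)|=O(2^dk^4/\epsilon)$, each start leads to $(2^dk/\epsilon)^{O(k)}$ visits and tests. This gives the running time.

Fix an optimal collection $O$. If it is visited, it is tested and we are done. Otherwise $|O|\ge c$. Let $S$ be a maximal visited subcollection of $O$ that contains the $c-1$ most expensive patterns of $O$. Write $O\setminus S=\{o_1,\dots,o_r\}$ and $m_i=|MBen(o_i,S)|$, with $m_1$ the largest. Each $o_i$ costs at most OPT$/c$. By maximality, no $o_i$ belongs to $Top(S)$. Hence $Top(S)$ contains $M$ patterns from the level of $o_i$, each with marginal benefit at least $m_i$.

Put $o_0=o_1$ and $m_0=m_1$. For $i=0,\dots,r$ in turn, we choose a pattern $q_i$ among those $M$, and a set $X_i\subseteq MBen(q_i,S)$ of size exactly $m_i$. The union $Y=X_0\cup\dots\cup X_{i-1}$ has at most $km_1$ records, each of which matches $2^d$ patterns. So one of the $M$ candidates matches at most $2^dkm_1/M=m_1/k$ records of $Y$. Take it as $q_i$, and choose $X_i$ arbitrarily. Then
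$$|X_0\cup\dots\cup X_r|\ \ge\ m_1+\sum_{i=1}^r\Big(m_i-\frac{m_1}k\Big)\ \ge\ \sum_{i=1}^rm_i .$$

Therefore $S\cup\{q_0,\dots,q_r\}$ covers at least as many records as $O$. It is tested, because $r+1\le k+1-|S|$. Each $q_i$ lies in the level of $o_i$, so the cost is at most
$$\text{OPT}+Cost(o_1)+(k+1)\theta\ \le\ (1+1/c+\epsilon)\,\text{OPT}.\qquad■$$

With $c=1$, the ratio is $2+\epsilon$ and the time is near-linear in $n$. For ratio $1+\epsilon$, apply the theorem with $c=\lceil2/\epsilon\rceil$ and accuracy $\epsilon/2$, or use exhaustive search if $k<c$. The time is then $f(k,d,\epsilon)n^{O(1/\epsilon)}$. By Theorem 1(b), the exponent of $n$ must depend on $\epsilon$ unless FPT = W[1].

## VI. CONCLUSIONS

We showed that patterned sets admit true approximations once the running time may be exponential in the numbers of patterns and attributes. Assuming FPT $\ne$ W[1], the best ratio is linear in $k$, and one extra pattern reduces it to $1+\epsilon$. The true approximations rest on a tight bound on how often an optimal solution must overrule the greedy heuristic.

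Our results are worst-case bounds, and we have not run experiments. For $d=5$ and $k=10$, the full enumeration in GWV exceeds $10^{16}$ runs, so it would be useful to measure how many vetoes real tables need. Also, Theorem 3 is tight for the number of vetoes, but we have not shown that the resulting running time is optimal. In particular, we do not know whether the base 4 for bipartite graphs can be lowered.
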